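# Cournot duopoly games with diseconomies of scale: chaos far below the local stability threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Cournot duopoly with price $1/Q$ and costs $c_iq_i^\gamma$, in which both firms follow the gradient rule with a common speed $K$. Li determined its local stability region for linear and for quadratic costs. We show that the quadratic result cannot be improved to global stability, even after discarding trajectories that leave the positive quadrant and reducing the speed by any fixed factor. Let $\delta=c_2/c_1\le1$. With quadratic costs, a chaotic invariant set exists at every locally stable speed with $K\sqrt{c_1}\ge1.798$. As $\delta\to0$, the global threshold is asymptotic to $\kappa/\sqrt{c_1}$, where $1.788<\kappa<1.798$. For suitable costs, attracting cycles occur at an arbitrarily small fraction of the local threshold. For each fixed $\gamma\ge1$, the ratio of the global to the local threshold has order $\delta^{(\gamma-1)/\gamma^2}$. It therefore stays bounded below only for linear costs, and decays fastest for quadratic costs.

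## 1 Models

Two firms sell one good at the price $p(Q)=1/Q$, where $Q=q_1+q_2$. Firm $i$ has the cost $C_i(q_i)=c_iq_i^\gamma$ with $\gamma\ge1$, so there are diseconomies of scale when $\gamma>1$. We label the firms so that $c_1\ge c_2>0$, and put $\delta=c_2/c_1$. Each firm changes its output at a relative rate proportional to its latest marginal profit.

**Model 1 ($\mathrm{GG}_\gamma$).**
$$q_i(t+1)=q_i(t)+K\left[\frac{q_1(t)q_2(t)}{(q_1(t)+q_2(t))^2}-\gamma c_iq_i(t)^\gamma\right],\qquad i=1,2,$$
where $K>0$.

For $\gamma=2$ this is Model GG of Li [8] with $K_1=K_2$. The linear case goes back to Bischi, Gallegati and Naimzada [1]. Fisher [5] found that increasing marginal costs stabilize oligopolies with linear demand. This motivated the local analyses of isoelastic duopolies in [8, 9, 10].

Global phenomena are known in related models with linear costs. Cavalli, Naimzada and Tramontana [3] found coexisting attractors when a gradient player faces a rival using the local monopolistic approximation. Cheung, Leonardos and Piliouras [4] proved Li–Yorke chaos for an additive gradient rule, at speeds where the equilibrium is already unstable. We ask how far *inside* the local stability region convergence can fail.

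Put $x=q_1/K$, $y=q_2/K$, $A=\gamma c_1K^\gamma$ and $B=\gamma c_2K^\gamma$. The model becomes
$$T(x,y)=(x-Ax^\gamma+\varphi,\;y-By^\gamma+\varphi),\qquad \varphi=\varphi(x,y)=\frac{xy}{(x+y)^2}\le\frac14 .$$
We write $(x',y')=T(x,y)$ and $(x'',y'')=T^2(x,y)$.

The unique positive equilibrium $E=(x_*,y_*)$ satisfies $Ax_*^\gamma=By_*^\gamma=\varphi_*$. Here $\varphi_*=\sigma(1-\sigma)$, and the market share $\sigma$ of firm 1 is given by $\sigma/(1-\sigma)=\delta^{1/\gamma}$. The speed multiplied by the equilibrium price is
$$k=\frac1{x_*+y_*}=K(\gamma c_1)^{1/\gamma}\,\delta^{(\gamma-1)/\gamma^2}\,(1+\delta^{1/\gamma})^{2/\gamma-1}.\tag{1}$$

A trajectory is *admissible* if it stays in the open positive quadrant forever. All cycles below are admissible. We call $E$ *locally stable* if the eigenvalues of $DT(E)$ lie in the open unit disk, and *globally stable* if it also attracts every admissible trajectory. The model is *chaotic* if it has cycles of all sufficiently large minimal periods, and a compact invariant set of positive topological entropy in the open quadrant. This set need not be attracting.

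For fixed costs, let $(0,K_{\rm loc})$ and $(0,K_{\rm glob})$ be the largest initial open intervals of speeds on which $E$ is locally, respectively globally, stable. Theorems 1–3 treat quadratic costs. They give chaos inside the local stability region, the exact asymptotics of $K_{\rm glob}$ as $\delta\to0$, and attracting cycles for suitable parameters. Theorem 4 gives the order of $K_{\rm glob}/K_{\rm loc}$ for each $\gamma$. We know of no earlier proof that this ratio can tend to zero. No claim is made about the other four models of [8].

## 2 Local Stability

Since $Ax_*^{\gamma-1}=k(1-\sigma)$ and $By_*^{\gamma-1}=k\sigma$, the Jacobian matrix at $E$ is $I-kH$, where
$$H=\begin{bmatrix}(1-\sigma)(\gamma-1+2\sigma)&\sigma(1-2\sigma)\\-(1-\sigma)(1-2\sigma)&\sigma(\gamma+1-2\sigma)\end{bmatrix}.$$
We have $\operatorname{Tr}H=\gamma-1+4\varphi_*$ and $\operatorname{Det}H=\gamma^2\varphi_*>0$. The Jury conditions therefore reduce to
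$$k\operatorname{Det}H<\operatorname{Tr}H,\qquad 4-2k\operatorname{Tr}H+k^2\operatorname{Det}H>0.$$

Both hold for $k<2/\gamma$, because $4\gamma\varphi_*\le\operatorname{Tr}H\le\gamma$. Stability also requires $k\operatorname{Tr}H<4$, and hence $k(\gamma-1)<4$. For $\gamma=1$ the conditions amount to $k<4$. For $\gamma=2$ the eigenvalues are $1-k$ and $1-4\varphi_*k$, with $k=(AB)^{1/4}$. Together with (1), this proves the following statement, whose first two parts are the equal-speed cases of conditions studied in [8].

**Proposition 1.**

1. For $\gamma=2$, $E$ is locally stable if and only if $K<K_{\rm loc}=\sqrt2\,(c_1c_2)^{-1/4}$, that is, $AB<16$.
2. For $\gamma=1$, $E$ is locally stable if and only if $K<K_{\rm loc}=4/(c_1+c_2)$.
3. For every $\gamma\ge1$, $K_{\rm loc}\asymp c_1^{-1/\gamma}\delta^{-(\gamma-1)/\gamma^2}$.

Throughout, $\asymp$ means equality up to factors bounded above and below by positive constants depending only on $\gamma$.

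Proposition 7 of [8] states that, for equal speeds, the linear stability region is contained in the quadratic one. At given costs this holds exactly when $(c_1+c_2)^4\ge64c_1c_2$. It thus holds for $c_1+c_2\ge4$, but fails at $c_1=c_2=1$. We return to this comparison in Proposition 2.

## 3 Global Stability

### 3.1 Two criteria

The first criterion is an auxiliary convergence result, based on the classical Volterra Lyapunov function (see [7]).

**Lemma 1.** The equilibrium is globally stable in each of the following cases.

- (a) $\gamma=1$ and $k\le1/2$.
- (b) Along every admissible trajectory, $Ax^{\gamma-1}$ and $By^{\gamma-1}$ are eventually at most $\mu=1/(8\gamma)$.
- (c) $A\le A_0(\gamma):=(2^{1-\gamma}\mu)^\gamma$.

*Proof.* Choose units with $K=1$, so that $(q_1,q_2)=(x,y)$. Let $(s_1,s_2)=(s,1-s)$ be the current shares and $(\sigma_1,\sigma_2)=(\sigma,1-\sigma)$. Put
$$r=k(x+y),\qquad u_i=s_{-i}/r-\sigma_{-i},\qquad \psi(w)=w-\log(1+w),$$
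$$m=\sigma_1s_2+\sigma_2s_1=\varphi+\varphi_*+(s-\sigma)^2 .$$
For $0<j\le1/2$ define
$$\Phi_j=\sum_i(rs_i-\sigma_i)u_i+\frac1j\sum_i\sigma_i\psi(ju_i)=2\varphi-mr-\frac1j\sum_i\sigma_i\log(1+ju_i).$$
We claim that $\Phi_j<0$ except at $E$. Direct expansion gives
$$\sum_i(rs_i-\sigma_i)u_i=-2(s-\sigma)^2-\frac{m(r-1)^2}{r},\qquad \sum_i\sigma_iu_i^2=\frac{(s-\sigma)^2+\varphi_*(r-1)^2}{r^2}.$$
Since $\psi(w)\le w^2$ for $w\ge-1/2$ and $m\ge\varphi_*$, the claim follows for $r\ge2/3$. For $r\le2/3$ and fixed $s$,
$$\frac{\partial\Phi_j}{\partial r}=-m+\sum_i\frac{\sigma_is_{-i}}{r^2(1+ju_i)}\ge-m+\frac m{r^2+jr}>0,$$
which completes the proof of the claim.

The relative change of $q_i$ in one step is $w_i=ku_i-e_i$, where $e_i=C_i'(q_i)-C_i'(q_i^*)$. Hence $V=\sum_i(q_i-q_i^*\log q_i)$ changes by
$$\Delta V=\sum_i\big[(q_i-q_i^*)w_i+q_i^*\psi(w_i)\big].$$
In case (a), $e_i=0$ and $\Delta V=\Phi_k$.

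In case (b), the hypothesis applied to $E$ itself gives $k\le2\mu\le1/4$. Put $\rho_i=\min(q_i/q_i^*,q_i^*/q_i)$. Eventually
$$|e_i|\le\mu(1-\rho_i^{\gamma-1})\le\mu\min\{1,\gamma|q_i/q_i^*-1|\}.$$
By convexity, $\psi(w_i)\le\frac12\psi(2ku_i)+\frac12\psi(-2e_i)$. Since $e_i(q_i-q_i^*)\ge0$, we get
$$\Delta V\le\Phi_{2k}+\sum_i\big[-|q_i-q_i^*||e_i|+2q_i^*e_i^2\big]\le\Phi_{2k}.$$
The sublevel sets of $V$ are compact in the open quadrant, so in both cases every admissible trajectory converges to $E$. Local stability follows from $k<2/\gamma$.

For (c), put $\ell=A^{-1/\gamma}\ge1$. If $x\ge\ell$, then $x'\le x-3/4$. If $x<\ell$, then $x'<2\ell$. So eventually $Ax^{\gamma-1}\le2^{\gamma-1}A^{1/\gamma}\le\mu$. The same argument applies to $y$, and (b) holds. ∎

The second criterion rests on a simple mechanism. If firm 1 nearly leaves the market, firm 2 reduces its output and the state approaches the origin. The high price then draws firm 1 back. It overshoots, and nearly leaves again.

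In the terminology of Bischi, Gardini and Mira [2], the origin is a focal point, which $T$ blows up into the segment $\{(t,t):0\le t\le1/4\}$. We turn this into a proof using covering relations [11].

**Lemma 2.** Let $\gamma>1$ and $A>B$. Suppose that $t_0\in(0,1/4)$ has the following properties:

- $T(t_0,t_0)$ lies in the open quadrant;
- $T^2(t_0,t_0)=(0,y_0)$ with $0<y_0<B^{-1/(\gamma-1)}$;
- the first coordinate of $T^2(t,t)$ changes sign at $t_0$.

Then the model is chaotic.

*Proof.* Use the coordinates $(x,d)$, where $d=y-x$. Then $d'=d+Ax^\gamma-B(x+d)^\gamma$, and for $d>0$ the value of $\varphi$ is an increasing function of $x/d$.

Say that a rectangle $N$ *covers* $[a,b]\times J$ under a continuous map $G=(G_1,G_2)$ if $G_2(N)\subset J$, while $G_1\le a$ on one vertical side of $N$ and $G_1\ge b$ on the other. Every closed chain of coverings is followed by a periodic orbit. To see this, pair the equation $G_1(x_j,d_j)=x_{j+1}$ with the variable $x_j$, pair $G_2(x_j,d_j)=d_{j+1}$ with $d_{j+1}$, and apply the Poincaré–Miranda theorem.

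*Step 1: the initial rectangle.* Choose a small rectangle $R=[t_-,t_+]\times[0,\eta]$ with $0<t_-<t_0<t_+<1/4$. We can arrange that:

- $T(R)$ lies in the open quadrant and misses $R$, since $d'=(A-B)t_0^\gamma>0$ at $(t_0,0)$;
- on $R$, $d''$ lies in a compact interval $L\subset(0,B^{-1/(\gamma-1)})$;
- $x''$ is negative on one vertical side of $R$ and positive on the other.

*Step 2: waiting near the origin.* Put $\theta=(B/A)^{1/\gamma}<1$ and choose $\Lambda\ge1$ with $\varphi(\Lambda,\Lambda+1)>t_+$. Take $h\le1/16$ so small that
$$\gamma A((\Lambda+1)h)^{\gamma-1}<1,\qquad \Lambda h<\min\{t_-,\varphi(\theta,\theta+1)\},\qquad h+A(\Lambda h)^\gamma\le\eta.$$
For $0<l<h$, let $N(\varepsilon,l)=[0,\varepsilon]\times[l,h]$.

The function $y-By^\gamma$ increases on $[0,(\Lambda+1)h]$. On $N(\Lambda h,l)$ we therefore have $d'\ge(y-By^\gamma)-(x-Bx^\gamma)>0$, so $d'\ge l'$ for some $l'\in(0,h)$. We also have $x'\ge\varphi$ there, and the side $x=0$ maps into $x=0$. On $N(\theta h,l)$,
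$$d'\le h-Bh^\gamma+A(\theta h)^\gamma=h,\qquad x'\ge\frac{x}{4y}\ge2x.$$
Consequently, under $T$:

- $N(\varepsilon,l)$ covers $N(\min\{2\varepsilon,\theta h\},l')$ whenever $0<\varepsilon\le\theta h$;
- $N(\theta h,l)$ covers $N(\Lambda h,l')$, because $x/d\ge\theta$ on its right side;
- $N(\Lambda h,l)$ covers $R$, because $0<d'\le\eta$ and $x/d\ge\Lambda$ on its right side.

*Step 3: reaching the origin.* On the axis, $T(0,d)=(0,d-Bd^\gamma)$. The iterates of $L$ decrease to zero, uniformly by Dini's theorem. Choose $m$ with $T^m(\{0\}\times L)\subset\{0\}\times(0,h)$, and put $N_0=[0,\varepsilon_0]\times L$.

For small $\varepsilon_0$, the first $m$ iterates of $N_0$ satisfy $d>0$ and $0\le x<t_-$. They preserve positivity of $x$, since $x'/x\to1+1/d$ as $x\to0$. Thus $R$ covers $N_0$ under $T^2$, and $N_0$ covers some $N(\varepsilon,l)$ with $0<\varepsilon\le\theta h$ under $T^m$.

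*Step 4: conclusion.* The first covering in Step 2 can be repeated at will. We obtain loops from $R$ to itself of every large length $n$. The resulting cycles avoid the invariant axis $x=0$ and meet $R$ once per loop. They are therefore admissible and have minimal period $n$.

Now concatenate two loops of lengths $n$ and $n+1$ in all possible orders, and let $Z$ be the closure of the union of the resulting cycles. Then $Z\subset R\cup R'$, where $R'$ is a compact subset of $\{x\ge0,\ y>0\}$ disjoint from $R$. So $Z$ is compact and invariant. Each of its points visits $R$ within $n+1$ steps, and hence $Z$ misses the axis.

Different orders of $j$ loops give different visiting times to $R$. They yield $2^j$ orbits that are separated by $\operatorname{dist}(R,R')$ within $j(n+1)$ steps. The entropy on $Z$ is thus at least $(\log2)/(n+1)$. ∎

### 3.2 Model $\mathrm{GG}_2$

In this subsection $\gamma=2$. Put
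$$A_1=3+2\sqrt3,\qquad \alpha=A/4,\qquad \alpha_1=A_1/4=1.616\ldots$$

**Theorem 1.** For Model $\mathrm{GG}_2$, if
$$\sqrt{\frac{3+2\sqrt3}{2c_1}}\le K<\frac{\sqrt2}{(c_1c_2)^{1/4}},$$
then $E$ is locally stable and the model is chaotic. Such speeds exist whenever $c_1/c_2>(21+12\sqrt3)/16\approx2.61$. They fill all but a fraction of at most $1.28\,\delta^{1/4}$ of the interval $(0,K_{\rm loc})$.

*Proof.* The hypothesis says that $A\ge A_1$ and $AB<16$, so $B<3$. Starting from $(t,t)$ with $t>0$, we have $x'=t-At^2+1/4<y'$.

At $t_1=1/(2A)$ we get $Ax'=\alpha+1/4$. As $\varphi(x',y')<1/4$,
$$Ax''<(\alpha+\tfrac14)-(\alpha+\tfrac14)^2+\alpha=-\alpha^2+\tfrac32\alpha+\tfrac3{16}\le0.$$
On $[t_1,1/4]$, the value of $x'$ decreases from above $1/A$ to $1/2-A/16<1/A$. Let $t_2$ be the point where $x'=1/A$. There $x''=\varphi(x',y')>0$.

Being analytic on $[t_1,t_2]$, the function $x''$ changes sign at some interior zero. Finally, $y'$ and $y''$ lie in $(0,1/4+1/(4B)]\subset(0,1/B)$, because $B<3$. So Lemma 2 applies. The other assertions follow from Proposition 1. ∎

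The constant $\sqrt{A_1/2}=1.797\ldots$ is close to optimal. To find the sharp constant as $\delta\to0$, we determine when firm 1 can reach zero output in the limiting map with $B=0$.

For $0<x\le y$, put $p=Ax-1/2$ and $v=(y-x)/(y+x)$. When $B=0$, the quantities $X=Ax'$, $D=A(y'-x')$ and $F=Ax''$ are
$$X=\alpha(1-v^2)+\tfrac14-p^2,\qquad D=(p+\tfrac12)^2+\frac{(2p+1)v}{1-v},$$
$$F=X-X^2+\alpha(1-v_1^2),\qquad\text{where } v_1=\frac D{2X+D}.$$
We consider these functions on the domain $p\ge-1/2$, $0\le v<1$, $X>0$.

**Lemma 3.** There is a number $A_*\in(6.4,A_1)$ with the following properties. For $0<A<A_*$, we have $F>0$ on the whole domain. For $A=A_*$, $F$ has exactly one zero. This zero satisfies $|p|<1/8$ and $0<v<0.1$. It is a minimum with positive definite Hessian, and $\partial F/\partial\alpha<0$ there.

*Proof. Localization.* Suppose that $\alpha\le\alpha_1$ and $F\le0$. Then $X>1$. Put $M=\alpha_1+1/4=1+\sqrt3/2$ and $\omega=\sqrt{M-X}$. The formula for $X$ gives
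$$\omega^2\ge p^2+\alpha_1v^2,\qquad \omega^2\ge\alpha_1-\alpha.$$
In particular $|p|\le\omega$, $v\le0.8\omega$ and $2pv\le0.8\omega^2$.

The function $X(X-1)/(X-\frac14)=X-\frac34-\frac3{16X-4}$ has derivative at least 1 for $X>1$, and equals 1 at $M$. Since $\alpha\ge X-1/4$,
$$1-v_1^2\le\frac{X(X-1)}{X-1/4}\le1-\omega^2 .$$
Thus $\omega\le v_1<1$, and so
$$2\omega(M-\omega^2)\le(1-\omega)D\le(1-\omega)(\omega+\tfrac12)^2+0.8\omega+0.8\omega^2.$$
It follows that $\omega^3+0.8\omega^2-2.18\omega+0.25\ge0$. This polynomial is convex on $[0,1]$ and negative at $1/8$ and at $1$. Hence $\omega<1/8$, which gives
$$\alpha>1.6,\qquad |p|<1/8,\qquad v<0.1.\tag{2}$$

*Convexity.* Let $1.6\le\alpha\le\alpha_1$ and $(p,v)\in\Pi=[-1/8,1/8]\times[0,0.1]$. Dots denote derivatives along a unit direction of the $(p,v)$-plane. On $\Pi$,
$$1.8\le X\le1.87,\quad|\dot X|\le0.41,\quad2\le-\ddot X\le3.24,\quad D\le0.53,\quad|\dot D|\le2.2,\quad|\ddot D|\le6.$$
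Put $\lambda=D/X$. Differentiating $\lambda X=D$ twice gives $\lambda\le0.3$, $|\dot\lambda|\le1.3$ and $|\ddot\lambda|\le4.5$. Moreover $v_1^2=\chi(\lambda):=\lambda^2/(2+\lambda)^2$, with $0\le\chi'\le0.15$ and $0\le\chi''\le0.5$. Therefore
$$\ddot F=(1-2X)\ddot X-2\dot X^2-\alpha(\chi''\dot\lambda^2+\chi'\ddot\lambda)\ge5.2-0.34-2.47>0.$$
Regarding $F$ as a function of $X$, $D$ and $\alpha$, we also have
$$F_X=1-2X+\alpha\chi'\lambda/X\le-2.5,\qquad |F_D|=\alpha\chi'/X\le0.14.\tag{3}$$
At fixed $(p,v)$, this gives $\partial F/\partial\alpha=F_X(1-v^2)+1-v_1^2<0$.

*Conclusion.* The minimum of $F$ over $\Pi$ is continuous and strictly decreasing in $\alpha$. It is positive at $\alpha=1.6$ by (2). It is negative at $\alpha_1$, as one sees at $p=v=0$. Define $A_*$ so that it vanishes at $\alpha=A_*/4$.

By strict convexity the minimizer is unique, and it satisfies (2). It does not lie on $v=0$, because there $\partial F/\partial v=F_D(2p+1)<0$. Points outside $\Pi$ are excluded by (2). ∎

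We return to the coordinates $(x,d)$ and write $T^2=(f,g)$. Let $z_0$ be the point corresponding to the zero in Lemma 3. Then $z_0\in(0,0.1)\times(0,0.025)$. At $(z,A,B)=(z_0,A_*,0)$,
$$f=0,\qquad\nabla f=0,\qquad\nabla^2f\text{ is positive definite},\qquad\partial_Af<0.\tag{4}$$

At the same point, $g=(D+X^2)/A$ lies in $[0.5,0.63]$. From $F_X\nabla X+F_D\nabla D=0$ we get $A\nabla g=(1-2XF_D/F_X)\nabla D$. By (3), $\nabla g$ is a positive multiple of $(2Ax,1)$, and $2Ax\ge3/4$. Hence there is $\nu>0$ such that, near $(z_0,A_*,0)$,
$$\nabla g\cdot(1,s)\ge\nu\qquad\text{whenever }|s|\le1/2.\tag{5}$$

The next lemma describes the slow return from the axis to $z_0$ when $B$ is small and positive.

**Lemma 4.** There is a continuous function $d_\infty(z,A)\in(0,0.025)$, defined near $(z_0,A_*)$, with the following properties. Put
$$\rho(z,A,\tau)=\left(\frac1{d_\infty(z,A)}-\tau\right)^{-1},$$
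and define $\tau_0>0$ by $\rho(z_0,A_*,\tau_0)=g(z_0)$, where $g$ is taken at $(A,B)=(A_*,0)$. For large $n$, for $(z,A,\tau)$ in a fixed neighborhood of $(z_0,A_*,\tau_0)$, and for $B=\tau/n$:

1. There is a point $\zeta_n=(\xi_n,\rho_n)$, smooth in $(z,A,\tau)$, with $T^n\zeta_n=z$. The points $T^j\zeta_n$ with $0\le j<n$ satisfy $0<x<0.01$ and $d>0$.
2. As $n\to\infty$, $\zeta_n\to(0,\rho)$ uniformly.
3. The columns $P_1,P_2$ of $DT^n(\zeta_n)$ satisfy $P_1=\mu_n(1,s_n)$ with $\mu_n>0$ and $|s_n|\le1/2$, and $|P_2|/\mu_n\to0$ uniformly.

*Proof. An inverse branch.* Let $A\le6.5$ and $0\le B\le0.001$. Consider the convex set
$$W=\{(x,d):0<d\le1,\ 0\le x\le\min(d/2,\,0.01)\}.$$
With $Q=2x+d$, the Jacobian matrix is
$$J=\begin{bmatrix}1+d^2/Q^3-2Ax&-xd/Q^3\\2Ax-2B(x+d)&1-2B(x+d)\end{bmatrix}.$$
On $W$ we have $Q\le\min(2d,d+0.02)$, so $d^2/Q^3\ge0.9$. Hence
$$J_{11}\ge1.77,\quad|J_{12}|\le J_{11}/2,\quad|J_{21}|\le0.14,\quad0.99\le J_{22}\le1,\quad x'\ge1.8x.\tag{6}$$
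Any average of such matrices obeys the same bounds and is invertible. So $T$ is injective on $W$ and is a local diffeomorphism.

Let $(x',d')$ belong to
$$\Omega=\big((0,0.1]\times(0,0.025]\big)\cup\big((0,0.01]\times(0,0.9]\big).$$
For $0\le x\le\bar x:=\min(d'/3,\,0.009)$, the equation $d+Ax^2-B(x+d)^2=d'$ has a unique solution $d(x)\in(0.9d',1.1d')$. It is continuous in $x$.

The first coordinate of $T(x,d(x))$ vanishes at $x=0$ and exceeds $x'$ at $\bar x$. Indeed, if $\bar x=d'/3$, then $\bar x/d>0.3$ and $\varphi>0.15$. Otherwise $x'\le0.01<1.8\bar x$. Each point of $\Omega$ thus has a preimage in the interior of $W$. This defines a smooth inverse branch $S$.

*The backward orbit.* For $z=(x,d)$ near $z_0$, write $S^jz=(x_j,d_j)$. The orbit can be continued while $d_j\le0.9$. By (6), $x_j\le0.01\cdot1.8^{1-j}$ for $j\ge1$. Also $d_{j-1}\le d_j(1+Ax_j/2)$, which gives $d_j\ge0.9d$.

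If $B=0$, then $d_j=d_{j-1}-Ax_j^2$ decreases uniformly to a continuous positive limit. This limit is $d_\infty$. In general,
$$\frac1{d_j}-\frac1{d_{j-1}}=\frac{Ax_j^2-B(x_j+d_j)^2}{d_jd_{j-1}}=-B+O(B^2+x_j).$$
For fixed $m$, the first $m$ steps converge uniformly, as $B\to0$, to those for $B=0$. So for $m\le j\le n$, as long as the orbit is defined,
$$\frac1{d_j}=\frac1{d_\infty}-jB+O(1.8^{-m})+o(1)\qquad(n\to\infty).$$
On a small neighborhood, $1/d_\infty-\tau\ge1.4$, because $g(z_0)\le0.63$. Taking $m$ and then $n$ large, we get $d_j\le0.9$ by induction. Thus $\zeta_n=S^nz$ is defined. Letting $n\to\infty$ and then $m\to\infty$ proves parts 1 and 2.

*The derivative.* Let $J^{(i)}$ be the Jacobian matrix at $T^{i-1}\zeta_n$. Write the columns of $J^{(i)}\cdots J^{(1)}$ as
$$\mu_i(1,s_i)\qquad\text{and}\qquad\beta_i\mu_i(1,s_i)+(0,h_i),$$
starting from $\mu_0=h_0=1$ and $s_0=\beta_0=0$. By (6) and induction, $\mu_i\ge1.3\mu_{i-1}$ and $|s_i|\le0.64/1.3<1/2$. Furthermore,
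$$h_i=h_{i-1}\big(J^{(i)}_{22}-J^{(i)}_{12}s_i\big),\qquad\beta_i=\beta_{i-1}+h_{i-1}J^{(i)}_{12}/\mu_i.$$
Since $|J_{12}|\le x/d^2$, we have $J^{(i)}_{12}=O(1.8^{i-n})$. The $h_i$ are therefore bounded, and $\beta_n=O(1.3^{-n})$. This proves part 3. ∎

**Theorem 2.** For Model $\mathrm{GG}_2$, let $\kappa=\sqrt{A_*/2}$, so that $1.788<\kappa<1.798$. As $\delta\to0$,
$$K_{\rm glob}\sqrt{c_1}\to\kappa,\qquad\frac{K_{\rm glob}}{K_{\rm loc}}\sim\frac{\kappa}{\sqrt2}\,\delta^{1/4}.$$

*Proof. Lower bound.* Fix $\bar A\in(A_0(2),A_*)$. By Lemma 1(c), it suffices to prove global stability for $A_0(2)\le A\le\bar A$ and all small $B$, uniformly in $A$.

Take an admissible trajectory. After one step, $x\le\bar x:=1/4+1/(4A_0(2))$ and $y\le1/4+1/(4B)$. So $B(x+y)\le1/2$ for small $B$.

We first show that eventually $y>x$. We have
$$d'=(1-B(x+y))d+(A-B)x^2,$$
so $d\ge0$ implies $d'>0$. If $d$ stayed negative, then $\sum_tx(t)^2<\infty$, and both $x$ and $y$ would tend to zero. But then eventually $y'/y\ge1+1/(4x)-By>1$, a contradiction.

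Next we show that eventually $x'/x\ge b$, for a constant $b\in(0,1)$ depending only on $\bar A$. The growth factor $1+y/(x+y)^2-Ax$ decreases in $y$ when $y\ge x$. Replacing $B$ by zero in the preceding step leaves $x$ unchanged and increases $y$. The factor is therefore at least $F/X$, evaluated at the preceding state. If $X\le1/2$, then $F/X\ge1/2$. The points $(\alpha,p,v)$ with $X\ge1/2$ and $A_0(2)\le A\le\bar A$ form a compact set, on which $F>0$ by Lemma 3. This gives $b$.

The following four bounds now hold eventually, each using the previous ones.

1. Put $\ell=(2\bar x/B)^{1/3}$. If $y>\ell$, then $y'/y\le1-B\ell/2$. Always $y'\le y+1/4$. Hence $y\le Y_1:=\ell+1/4$.
2. If $x<1/(8AY_1)$, then $x'/x\ge1+1/(8Y_1)$. Always $x'/x\ge b$. Hence $x\ge\underline x:=b/(8AY_1)$.
3. If $y^3<\underline x/(8B)$, then $y'/y\ge1+\underline x/(8Y_1^2)$. Always $y'/y\ge1/2$. Hence $y\ge Y_0:=\frac12(\underline x/(8B))^{1/3}$. This has order $B^{-2/9}$, so $Y_0>1$ for small $B$.
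4. We have $x'/x\le1+1/Y_0-Ax$. This is at most $1-1/Y_0$ if $Ax>2/Y_0$, and it is always at most 2. Hence $Ax\le4/Y_0$.

Both $4/Y_0$ and $BY_1$ tend to zero with $B$. So Lemma 1(b) applies.

*Upper bound.* We show that, for each $A>A_*$ close to $A_*$, a nontrivial cycle exists for all small $B$.

By (4), choose a small closed disk $\Delta$ centered at $z_0$ such that $f>0$ on $\partial\Delta$ when $(A,B)=(A_*,0)$. Take it inside the neighborhoods of (5) and Lemma 4. Fix $A$ slightly larger than $A_*$. For $B=0$, we then have $f(z_0)<0$, while still $f>0$ on $\partial\Delta$.

Choose $\tau_A$ near $\tau_0$ with $\rho(z_0,A,\tau_A)=g(z_0)$ at $B=0$. For small $B>0$, put $n=\lfloor\tau_A/B\rfloor$, $\tau=nB$ and $\Psi=g-\rho_n$. By Lemma 4, $\Psi(z_0)\to0$ as $B\to0$. Since $\zeta_n$ is a local inverse of $T^n$, we have $\nabla\rho_n\cdot P_1=0$. So (5) gives $|\nabla\Psi|\ge\nu/2$ on $\Delta$.

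Following a gradient line from $z_0$, we find a zero of $\Psi$ at distance $o(1)$ from $z_0$. The level curve through this zero is regular. It cannot close up inside $\Delta$, because $\Psi$ would then have a critical point. Hence it reaches $\partial\Delta$.

Along this curve, $f-\xi_n$ passes from negative to positive values. At a zero $z$ we have $T^2z=\zeta_n(z)$, and therefore $T^{n+2}z=z$. This cycle is admissible. Its minimal period is $n+2$, since $Tz$ is its only point with $x>0.1$.

As $A=2c_1K^2$ and $B=\delta A$, the two bounds prove the first limit. The second follows from Proposition 1. ∎

The failure of convergence can also affect open sets of initial outputs. The construction follows the idea of finding stable cycles near a homoclinic tangency [6]. Here the role of the saddle is played by the axis $x=0$, which consists of fixed points when $B=0$.

**Theorem 3.** For every sufficiently large $N$, there are $c_1,c_2,K$ such that Model $\mathrm{GG}_2$ has both a locally stable equilibrium and a cycle of minimal period $N$ whose two multipliers are zero. They can be chosen so that, as $N\to\infty$,
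$$K\sqrt{c_1}\to\kappa,\qquad \delta\asymp N^{-1},\qquad K/K_{\rm loc}\asymp N^{-1/4}.$$
Both attractors persist on an open set of parameters.

*Proof.* Let $n=N-2$ and $B=\tau/n$. By (5) and Lemma 4,
$$\omega_n=-\frac{\nabla g\cdot P_2}{\nabla g\cdot P_1}$$
is continuous and tends to zero uniformly near $(z_0,A_*,\tau_0)$. Consider the following four equations in $(z,A,\tau)$:
$$\nabla f-\omega_n\nabla g=0,\qquad f-\xi_n=0,\qquad g-\rho_n=0.\tag{7}$$
Their left sides converge uniformly to the map $(\nabla f,f,g-\rho)$ taken at $B=0$. This map vanishes at $(z_0,A_*,\tau_0)$.

By (4), $(z,A)\mapsto(\nabla f,f)$ is a local diffeomorphism. Also $g-\rho$ is strictly monotone in $\tau$. The limit map is thus continuous and locally injective, so its local degree is $\pm1$. Consequently (7) has solutions for all large $n$, and they can be chosen to converge to $(z_0,A_*,\tau_0)$.

As in Theorem 2, the last two equations give an admissible cycle of minimal period $N$. By the first equation,
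$$DT^N(\zeta_n)=\begin{bmatrix}\omega_n\nabla g\cdot P_1&\omega_n\nabla g\cdot P_2\\\nabla g\cdot P_1&\nabla g\cdot P_2\end{bmatrix}.$$
Its determinant and trace are both zero.

Finally, $A\to A_*$, $NB\to\tau_0>0$ and $K/K_{\rm loc}=(AB)^{1/4}/2$, which gives the asymptotics. Persistence follows from the implicit function theorem. ∎

### 3.3 Model $\mathrm{GG}_\gamma$

The gap between the two thresholds is unbounded for every $\gamma>1$, but it is bounded in the linear counterpart.

**Theorem 4.** For Model $\mathrm{GG}_\gamma$ with fixed $\gamma\ge1$, and all $c_1\ge c_2>0$,
$$K_{\rm glob}\asymp c_1^{-1/\gamma},\qquad\frac{K_{\rm glob}}{K_{\rm loc}}\asymp\delta^{(\gamma-1)/\gamma^2}.$$
For $\gamma=1$, the ratio is at least $1/8$. The exponent $(\gamma-1)/\gamma^2$ attains its maximum, $1/4$, only at $\gamma=2$.

*Proof.* Lemma 1(c) gives the lower bound on $K_{\rm glob}$. Lemma 1(a) and Proposition 1 give the constant $1/8$. If $\gamma=1$ or $\delta>4^{-\gamma}$, the upper bound follows from $K_{\rm glob}\le K_{\rm loc}$.

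Otherwise take $A=4^\gamma$, so that $B\le1$, and start from $(t,t)$. As $t\to0$, we have $x'\to1/4$ and $\limsup x''\le-1/2$. At $t=1/4$ we have $x'<0$. Since $A^{-1/(\gamma-1)}<1/4$, there is a first $t_2\in(0,1/4)$ with $x'=A^{-1/(\gamma-1)}$. There $x''=\varphi(x',y')>0$.

On $(0,t_2]$ we have $0<x'<y'\le1/2$ and $0<y''\le3/4<B^{-1/(\gamma-1)}$. The analytic function $x''$ changes sign on this interval, so the model is chaotic by Lemma 2. Hence $K_{\rm glob}\le4(\gamma c_1)^{-1/\gamma}$.

The order of the ratio follows from Proposition 1. The last assertion follows from $\gamma^2-4(\gamma-1)=(\gamma-2)^2$. ∎

We finally return to the stabilizing effect found by Fisher [5]. In [8], the linear and quadratic models are compared at equal coefficients $c_i$. That comparison depends on the unit of output, so we also compare them at equal equilibria. Under either convention, the effect can be reversed globally.

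**Proposition 2.** Let $\varepsilon>0$. There are instances of Models $\mathrm{GG}_1$ and $\mathrm{GG}_2$ with the same speed $K$ such that:

- $K<\varepsilon K_{\rm loc}$ in both models;
- the equilibrium of the linear model is globally stable;
- the quadratic model is chaotic.

The two instances may be required to have either the same coefficients $c_1,c_2$ or the same equilibrium.

*Proof.* For equal coefficients, take $K\ge16$, $c_1=4/K^2$ and $\delta<1/4$. The linear model has $k\le8/K\le1/2$, so Lemma 1(a) applies. The quadratic model has $A=8$ and $AB=64\delta<16$, so Theorem 1 applies. Both ratios $K/K_{\rm loc}$ tend to zero as $K\to\infty$ and $\delta\to0$.

For equal equilibria, fix $K$, and choose $0<k<\min(1/2,2\varepsilon)$ and $\sigma>0$ with $\sigma/(1-\sigma)\le k^2/A_1$. In each model, choose the costs that make $(x_*,y_*)=(\sigma/k,(1-\sigma)/k)$ the equilibrium. Then $K/K_{\rm loc}$ equals $k/4$ in the linear model and $k/2$ in the quadratic model. Lemma 1(a) applies to the former. In the latter, $A=k^2(1-\sigma)/\sigma\ge A_1$, so Theorem 1 applies. ∎

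## References

[1] G. I. Bischi, M. Gallegati, and A. Naimzada. Symmetry-breaking bifurcations and representative firm in dynamic duopoly games. *Annals of Operations Research*, 89:253–272, 1999.

[2] G. I. Bischi, L. Gardini, and C. Mira. Plane maps with denominator. I. Some generic properties. *International Journal of Bifurcation and Chaos*, 9:119–153, 1999.

[3] F. Cavalli, A. Naimzada, and F. Tramontana. Nonlinear dynamics and global analysis of a heterogeneous Cournot duopoly with a local monopolistic approach versus a gradient rule with endogenous reactivity. *Communications in Nonlinear Science and Numerical Simulation*, 23:245–262, 2015.

[4] Y. K. Cheung, S. Leonardos, and G. Piliouras. Learning in markets: Greed leads to chaos but following the price is right. arXiv:2103.08529, 2021.

[5] F. M. Fisher. The stability of the Cournot oligopoly solution: The effects of speeds of adjustment and increasing marginal costs. *The Review of Economic Studies*, 28:125–135, 1961.

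[6] N. K. Gavrilov and L. P. Shilnikov. On three-dimensional dynamical systems close to systems with a structurally unstable homoclinic curve, I and II. *Mathematics of the USSR-Sbornik*, 17:467–485, 1972, and 19:139–156, 1973.

[7] B. S. Goh. Global stability in many-species systems. *The American Naturalist*, 111:135–143, 1977.

[8] X. Li. Cournot duopoly games with isoelastic demands and diseconomies of scale. arXiv:2203.09972, 2022.

[9] X. Li and Y. Jiang. Influence of rationality levels on dynamics of heterogeneous Cournot duopolists with quadratic costs. arXiv:2212.07128, 2022.

[10] X. Li and L. Su. Stability of Cournot duopoly games with isoelastic demands and quadratic costs. arXiv:2112.05948, 2021.

[11] P. Zgliczyński and M. Gidea. Covering relations for multidimensional dynamical systems. *Journal of Differential Equations*, 202:32–58, 2004.
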